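# Local versus Global Hierarchical Classification: An Exponential Margin Gap for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical classification (HC) is done either locally, by binary classifiers applied from the root downward, or globally, by maximizing one score over all outputs. The guarantees of global perceptrons and SVMs depend on the margin of that score. We determine how large this margin can be on data that local linear classifiers separate with margin $\gamma$. The joint kernel may be arbitrary, provided it is normalized and fixed before the target. For a tree with $m$ nodes and depth $D$, with $\gamma D^2$ below an absolute constant, the best worst-case margin lies between $m^{-3/2}(c\gamma D^2)^D$ and $2\big(C\gamma D^2\ln^2\frac1{\gamma D^2}\big)^D$. It is therefore $\gamma^{D-o(1)}$ for a fixed tree, and exponentially small in $D$ already for $\gamma$ of order $1/D^2$. Slack variables do not remove the gap: in the worst case, weight vectors of norm $2^{o(D)}$ have nearly the hinge loss of the zero vector. We also prove an exponential margin gap in the opposite direction. Finally, for tensor product features, we give a perceptron whose mistake bound is within a factor $D$ of both the local and the global bound.

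## 1 Introduction

Documents, genes and products are commonly labeled with nodes of a taxonomy. A label then implies all of its ancestors, so the output to be predicted is a rooted subtree of a known tree.

Methods for this task fall into two families (Silla and Freitas 2011). A local method keeps a classifier at each node and descends through the nodes that accept the input (Koller and Sahami 1997). A global method scores complete outputs and returns the best one. The second family contains hierarchical and structured SVMs (Cai and Hofmann 2004; Tsochantaridis et al. 2005), conditional random fields (Lafferty, McCallum, and Pereira 2001) and the structured perceptron (Collins 2002).

Liu et al. (2013) favor the global approach because it models the dependence between classes. Their kernel stochastic perceptron comes within $\epsilon$ of the optimal margin $\delta$ in $O(\log n/\epsilon^2)$ iterations on $n$ examples. This certifies separation only when $\epsilon<\delta$, so the strength of the guarantee rests on the size of $\delta$. A basic question follows. If the data are easy for the local approach, does some kernel give the global approach a comparable margin?

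In this paper we show that no kernel fixed in advance does, and we find the size of the loss. Let $\delta^*$ be the largest global margin that one normalized joint kernel can guarantee on all data with local margin $\gamma$, with no restriction on the input dimension. For a tree with $m$ nodes and depth $D$, and $L=\ln\frac1{\gamma D^2}\ge20$, we prove

$$m^{-3/2}\Big(\frac{\gamma D^2}{36}\Big)^{D}\ \le\ \delta^*\ \le\ 2\,\big(45000\,\gamma D^2L^2\big)^{D}.$$

For example, on a path with $\gamma=e^{-20}/D^2$, local perceptrons make $O(D^5)$ mistakes, while $\delta^*\le2\cdot25^{-D}$. We have not optimized the constants.

The negative result extends to the hinge loss and to the logarithmic loss. The same method shows that globally separable data can force an exponentially small local margin. Hence neither margin assumption subsumes the other. These results concern margins and convex losses. They are not lower bounds on zero-one error, and they do not exclude learners such as linear programming, whose cost depends on the dimension.

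Section 2 defines the two models and discusses earlier work. Section 3 proves the margin bounds. Section 4 gives a perceptron that succeeds under either assumption.

## 2 Problem Formulation

Let $\mathcal T$ be a rooted tree with $m$ nodes. Its depth is the largest number of nodes on a path from the root, and $\mathcal T_v$ consists of $v$ and its descendants. The output space $\mathcal Y$ contains every set of nodes that is closed under taking parents, including the empty set. Inputs lie in the unit ball of $\mathbb R^d$. An example $(x,y)$ *visits* a node $v$ if $v$ is the root or the parent of $v$ is in $y$.

**Definition 1** *Data are locally separable with margin $\gamma\in(0,1]$ if there are unit vectors $u_v$ such that, whenever an example $(x,y)$ visits $v$, we have $\langle u_v,x\rangle\ge\gamma$ if $v\in y$ and $\langle u_v,x\rangle\le-\gamma$ if $v\notin y$.*

On such data, one binary perceptron per node makes at most $m/\gamma^2$ mistakes in total.

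A *joint feature map* is any map $\Phi(x,y)$ into a Hilbert space with $\|\Phi\|\le1$. Equivalently, it is a kernel on input-output pairs whose diagonal is at most one.

**Definition 2** *Data are globally separable with margin $\delta$ under $\Phi$ if some $w$ with $\|w\|\le1$ satisfies $\langle w,\Phi(x,y)-\Phi(x,z)\rangle\ge\delta$ for all examples $(x,y)$ and all $z\ne y$.*

On such data the structured perceptron makes at most $4/\delta^2$ mistakes. Soft-margin methods minimize the hinge loss

$$\ell(w;x,y)=\max_{z\in\mathcal Y}\big\{\mathbf 1[z\ne y]+\langle w,\Phi(x,z)-\Phi(x,y)\rangle\big\}.$$

The zero vector has loss 1, and margin $\delta$ means zero loss at norm at most $1/\delta$. We call a distribution separable when its support is.

Liu et al. use the *tensor product map* $\Phi(x,y)=\phi(x)\otimes\psi(y)$. After normalization, $\|\phi\|\le1$, and $\psi(y)_v$ is $1/\sqrt m$ for $v\in y$ and $-1/\sqrt m$ otherwise. Write $w=(w_v)$, $a_v=\langle w_v,\phi(x)\rangle$ and $a(z)=\sum_{v\in z}a_v$. Then

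$$\langle w,\Phi(x,y)-\Phi(x,z)\rangle=\tfrac2{\sqrt m}\big(a(y)-a(z)\big).\tag{1}$$

Our negative result for the global model does not assume this form.

### 2.1 Earlier Comparisons

Daniely, Sabato, and Shalev-Shwartz (2012) showed that, when margins are ignored, multiclass linear predictors can approximate every tree of halfspaces. Diakonikolas, Iakovidis, and Ma (2026) showed that the usual multiclass weight matrix can be so ill-conditioned that perceptron updates make super-polynomially small progress. Both results concern linear features. We are not aware of an earlier bound on the cost of simulating a top-down classifier that holds for all joint kernels.

For binary outputs, decision lists force an exponentially small margin under every kernel (Beigel 1994; Buhrman, Vereshchagin, and de Wolf 2007). This does not settle our question, because a global model has a separate score for each exit of the list. If the $D$ tests are Boolean variables, the node scores $+1$ for passing and $-D$ for failing recover the exit with inverse polynomial margin.

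Our proof uses three known ideas. Averaging over targets turns an arbitrary kernel into a polynomial, as in Sherstov (2011). Daniely, Linial, and Shalev-Shwartz (2014) combined such averaging with the fact that a low-degree polynomial changes little between $-\gamma$ and $\gamma$, in order to limit kernel methods on one noisy halfspace. Lemmas 1 and 2 are versions of these two steps. Amplifying a gap one block at a time goes back to Beigel. The new step is a recursion on three competing scores, which multiplies the gap at every level of a noiseless hierarchy.

## 3 Margin Bounds for HC

### 3.1 The Hard Instances

Fix an integer $D\ge1$ and $\gamma>0$ with $L=\ln\frac1{\gamma D^2}\ge20$. Set

$$\theta=45000\,\gamma D^2L^2,\qquad r=\lceil4DL\rceil,\qquad\eta=2\gamma,\qquad d\ge20DL/\gamma^2.\tag{2}$$

Since $\theta=45000L^2e^{-L}$, we have

$$D\le r\le5DL,\qquad1800\,r^2\gamma\le\theta<\tfrac1{25},\qquad8\,\theta^{-D}2^{-r}\le\theta/D.\tag{3}$$

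The last inequality follows from $\theta\ge8e^{-L}$ and $2^{-r}\le e^{-2.7DL}$.

The target is a uniformly random matrix $U\in\{\pm1\}^{D\times d}$. Let $u_j$ be its $j$th row divided by $\sqrt d$. Given $U$ and a vector $t\in\mathbb R^D$ with $\|t\|_1\le\frac12$, draw independent signs $\xi_1,\dots,\xi_d$ with means

$$b_i=\sum_{j=1}^Dt_jU_{ji},$$

and let $x=\xi/\sqrt d$.

Call $(t,U,x)$ *clean* if $\|t\|_1\le\frac12$ and $\operatorname{sign}(t_j)\langle u_j,x\rangle\ge\gamma$ for all $j$. For fixed $t$, the quantity $\langle u_j,x\rangle$ is an average of $d$ independent signs with mean $t_j$. If $\|t\|_1\le\frac12$ and all $|t_j|\ge\eta$, Hoeffding's inequality gives

$$\Pr(\text{not clean}\mid t)\le De^{-d\gamma^2/2}\le2^{-r}.\tag{4}$$

### 3.2 Margin Analysis

The first lemma removes the kernel.

**Lemma 1** *Let $F(U)$ and $G(x)$ take values in a Hilbert space, with $\|F\|\le B$ and $\|G\|\le1$. For $\|t\|_1\le\frac12$ let $S(t)=\mathbb E\langle F(U),G(x)\rangle$. There is a polynomial $p$ of degree at most $r$ such that*

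$$|S(t)-p(t)|\le B2^{-r}\ \text{ for }\|t\|_1\le\tfrac12,\qquad|p(t)|\le Be^{r\|t\|_1}\ \text{ for all }t\in\mathbb R^D.$$

Proof: Expand $G(x)=\sum_{A\subseteq[d]}\hat G(A)\prod_{i\in A}\xi_i$, where $\sum_A\|\hat G(A)\|^2\le1$. Then $S=\sum_kS^{(k)}$ with

$$S^{(k)}(t)=\mathbb E_U\Big\langle F(U),\sum_{|A|=k}\hat G(A)\prod_{i\in A}b_i\Big\rangle .$$

This formula defines a homogeneous polynomial of degree $k$ on all of $\mathbb R^D$. The $b_i$ are independent, with mean zero and variance $\|t\|_2^2$, so their products over distinct sets $A$ are orthogonal. By Cauchy–Schwarz, $|S^{(k)}(t)|\le B\|t\|_2^k\le B\|t\|_1^k$.

Take $p=\sum_{k\le r}S^{(k)}$. The first claim follows by summing a geometric series. The second follows from $\sum_{k\le r}\|t\|_1^k\le(1+\|t\|_1)^r$. ■

The next lemma says that a polynomial which jumps across zero must be much larger on each side of zero.

**Lemma 2** *There is a probability measure $\mu$ on $[\eta,1]$ such that $\zeta\sim\mu$ satisfies $\mathbb Ee^{5r\zeta}\le3$, and every univariate polynomial $q$ of degree at most $r$ satisfies*

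$$|q(\eta)-q(-\eta)|\le\tfrac\theta2\min\big\{\mathbb E|q(\zeta)|,\ \mathbb E|q(-\zeta)|\big\}.$$

Proof: Let $k=5r$, $g(\tau)=q(\tau)(1-\tau)^k$ and $M=\max_{[\eta,1]}|g|$. Markov's inequality states that a polynomial $g$ of degree at most $N$ on an interval of length $\lambda$ has $\max|g'|\le(2N^2/\lambda)\max|g|$. Applying it repeatedly with $N=6r$ and $\lambda\ge2/3$ gives $|g^{(i)}(\eta)|\le(108r^2)^iM$. Since $216r^2\eta\le1$ by (3), Taylor's formula gives

$$|g(\eta)-g(-\eta)|\le(e^{216r^2\eta}-1)M\le432\,r^2\eta M .$$

Also $k\eta\le\frac12$, so $(1-\eta)^{-k}-(1+\eta)^{-k}\le3k\eta$. Now

$$q(\eta)-q(-\eta)=g(\eta)\big[(1-\eta)^{-k}-(1+\eta)^{-k}\big]+(1+\eta)^{-k}\big[g(\eta)-g(-\eta)\big],$$

and therefore $|q(\eta)-q(-\eta)|\le450r^2\eta M\le\theta M/2$.

Thus $g\mapsto q(\eta)-q(-\eta)$ is a linear functional of norm at most $\theta/2$ on a subspace of $C[\eta,1]$. By the Hahn–Banach and Riesz theorems it equals $\int g\,d\nu$ for a signed measure $\nu$ of total variation at most $\theta/2$. The measure $\frac2\theta(1-\tau)^k\,d|\nu|$ has mass at most one. Let $\mu$ be this measure with the missing mass placed at $\eta$.

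The bound by $\mathbb E|q(\zeta)|$ is immediate, and applying it to $q(-\tau)$ gives the other bound. Finally $(1-\tau)^ke^{k\tau}\le1$ and $e^{k\eta}\le2$, so $\mathbb Ee^{k\zeta}\le3$. ■

Call a random vector $t$ *admissible* if its coordinates are independent and each $|t_j|$ either equals $\eta$ or has law $\mu$. For such a vector,

$$\mathbb E\big[e^{r\|t\|_1}\mathbf 1[\|t\|_1>\tfrac12]\big]\le e^{-2r}\,\mathbb Ee^{5r\|t\|_1}\le e^{-2r}3^D\le2^{-r}.\tag{5}$$

The last lemma solves the recursion that will link consecutive levels.

**Lemma 3** *Let $s\in\{1,\dots,D\}$ and $B=\theta^{-s}/2$. Suppose that nonnegative numbers $H_1,\dots,H_D$ and $V_1,\dots,V_D$ satisfy*

$$H_j\ge1-V_j/2,\qquad V_1\le2B\theta,\qquad V_{j+1}\le\theta(V_j+2H_j).$$

*Then $\sum_jH_j\ge(1-\theta)(D-s)+\frac12-\theta$.*

Proof: By induction, $V_j\le2B\theta^j+2\sum_{i<j}\theta^{j-i}H_i$. Hence $\sum_{i\le j}\theta^{j-i}H_i\ge1-\theta^{j-s}/2$. Summing over $j=s,\dots,D$ gives

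$$\frac1{1-\theta}\sum_iH_i\ge D-s+1-\frac1{2(1-\theta)},$$

which is the claim. ■

We can now prove the main theorem.

**Theorem 1** *Take the parameters (2) with $L\ge20$, and let $\mathcal T$ have depth at least $D$. For every joint feature map $\Phi$ and every $s\in\{1,\dots,D\}$ there is a finitely supported distribution $\mathcal P$, locally separable with margin $\gamma$, such that*

$$\mathbb E_{\mathcal P}\,\ell(w;x,y)>(1-\theta)\Big(1-\frac sD\Big)\qquad\text{whenever }\|w\|\le\frac{\theta^{-s}}2 .$$

*In particular, for $s=D$ the distribution is not globally separable with margin $2\theta^D$.*

Proof: Let $B=\theta^{-s}/2$, so that $1\le B\le\theta^{-D}$. Fix a path $v_1,\dots,v_D$ starting at the root, and let $y^l=\{v_1,\dots,v_l\}$ for $0\le l\le D$. Let $l(t)$ be the number of leading positive coordinates of $t$.

*The distribution.* A vector of *level $j$* is drawn by setting $t_i=\eta$ for $i<j$, $t_j=\pm\eta$, and $t_i=\pm\zeta_i$ for $i>j$. The signs are uniform, $\zeta_i\sim\mu$, and all choices are independent. This vector is admissible.

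Independently of $U$, draw a uniform level and a vector $t$ of that level. If $\|t\|_1\le\frac12$, draw $x$ as in Section 3.1. Let $\mathcal P_U$ be the law of $(x,y^{l(t)})$ given $U$, conditioned on the triple being clean. It is locally separable with margin $\gamma$: assign $u_j$ to $v_j$, and $-u_j$ to each child of $v_j$ off the path. No other node is visited.

Define

$$R_U(w)=\mathbb E\big[\ell(w;x,y^{l(t)})\,\mathbf 1[\text{clean}]\ \big|\ U\big],$$

and let $w_U$ minimize $R_U$ over $\|w\|\le B$. A minimizer exists because only finitely many feature vectors occur. It suffices to show that $\bar R=\mathbb E\,R_U(w_U)$ exceeds $(1-\theta)(1-s/D)$. Indeed, some $U$ then has $R_U(w_U)\ge\bar R>0$. For this $U$ the distribution $\mathcal P_U$ is well defined, and the loss of any $w$ under it is at least $R_U(w)$.

*Passing to polynomials.* Apply Lemma 1 with $F(U)=w_U$ and $G(x)=\Phi(x,y^l)$ to obtain $S_l$ and $p_l$. Put

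$$h(t)=\max_{0\le l\le D}\big\{\mathbf 1[l\ne l(t)]+p_l(t)-p_{l(t)}(t)\big\},$$

and let $H_j$ be the mean of $h$ at level $j$.

Suppose that $\|t\|_1\le\frac12$. Replacing each $p_l$ by $S_l$ changes $h(t)$ by at most $2B2^{-r}$. A maximum of expectations is at most the expectation of the maximum. Using $\ell\le3B$ and (4), we get

$$h(t)\le\mathbb E\big[\ell(w_U;x,y^{l(t)})\,\mathbf 1[\text{clean}]\ \big|\ t\big]+5B2^{-r}.$$

For all other $t$ we use $h(t)\le3Be^{r\|t\|_1}$ and (5). Together with (3), this gives

$$\frac1D\sum_jH_j\le\bar R+8B2^{-r}\le\bar R+\frac\theta D.\tag{6}$$

*One level.* At level $j$, fix $t_{>j}$ and let $t^+$ and $t^-$ be the two vectors with $t_j=\eta$ and $t_j=-\eta$. Then $l(t^-)=j-1$ and $l(t^+)\ge j$. Define

$$\alpha_j=(p_{l(t^+)}-p_{j-1})(t^+),\qquad\beta_j=(p_{l(t^+)}-p_{j-1})(t^-),\qquad V_j=\mathbb E|\alpha_j-\beta_j| .$$

By the definition of $h$,

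$$2H_j\ge\mathbb E\big[(1-\alpha_j)_++(1+\beta_j)_+\big].$$

For all real $\alpha$ and $\beta$,

$$(1-\alpha)_++(1+\beta)_++|\alpha-\beta|\ \ge\ \max\{2,|\alpha|,|\beta|\}.\tag{7}$$

Consequently $H_j\ge1-V_j/2$ and $\mathbb E|\alpha_j|\le V_j+2H_j$.

*Two consecutive levels.* Let $j<D$. Set $t_1=\dots=t_j=\eta$, fix $t_{>j+1}$, and regard $\tau=t_{j+1}$ as a variable. The label index $l(t)$ equals $j$ for $\tau<0$, and it equals a fixed $k\ge j+1$ for $\tau>0$. Compare both labels with the third label $j-1$, by setting

$$q_+(\tau)=(p_k-p_{j-1})(t),\qquad q_-(\tau)=(p_j-p_{j-1})(t).$$

Since $p_k-p_j=q_+-q_-$, Lemma 2 gives

$$\begin{aligned}|\alpha_{j+1}-\beta_{j+1}|&\le|q_+(\eta)-q_+(-\eta)|+|q_-(\eta)-q_-(-\eta)|\\&\le\tfrac\theta2\big(\mathbb E|q_+(\zeta)|+\mathbb E|q_-(-\zeta)|\big)\\&=\theta\,\mathbb E\big[|\alpha_j|\ \big|\ t_{>j+1}\big].\end{aligned}$$

The last line holds because at level $j$ we have $\alpha_j=q_+(\zeta)$ when $t_{j+1}=\zeta$, and $\alpha_j=q_-(-\zeta)$ when $t_{j+1}=-\zeta$. Taking expectations yields $V_{j+1}\le\theta(V_j+2H_j)$.

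*The first level.* Applying Lemma 2 in the variable $t_1$ gives $V_1\le\theta\,\mathbb E\max_l|p_l(\zeta,t_{>1})|$. The vector $(\zeta,t_{>1})$ is admissible and $|S_l|\le B$. By Lemma 1 and (5), the expectation is at most $B(1+2^{-r})+B2^{-r}\le2B$.

All the hypotheses of Lemma 3 now hold. Combining it with (6),

$$\bar R\ge\frac{(1-\theta)(D-s)+\frac12-2\theta}{D}>(1-\theta)\Big(1-\frac sD\Big).\qquad■$$

Three consequences of the proof are worth recording.

1. Only $D+1$ outputs were used, and their encoding played no role. The theorem therefore covers flat multiclass SVMs and nonlinear output kernels.
2. Let $g=\max_{z\ne y}\langle w,\Phi(x,z)-\Phi(x,y)\rangle$. The logarithmic loss of a conditional random field is at least $\ln(1+e^g)\ge(1+g)_+/2=\ell/2$. So it obeys the same bound up to a factor of two.
3. For odd $d$, label the entire cube $\{\pm1/\sqrt d\}^d$ by the top-down rule of $U$. These data have local margin at least $1/d$ and contain the support of $\mathcal P_U$. Their inputs are the same for every $U$, so the margin bound holds for them even if the kernel is designed after seeing the unlabeled inputs.

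The theorem also limits the margin of a random training set.

**Corollary 1** *Let $\mathcal P$ be as in Theorem 1 and let $\delta\ge2\theta^s$. The probability that $n$ independent examples from $\mathcal P$ are globally separable with margin $\delta$ under $\Phi$ is at most $\theta+s/D+2/(\delta\sqrt n)$.*

Proof: Let $Z\in[0,1]$ be the smallest average hinge loss on the sample over $\|w\|\le1/\delta$. The losses are convex with subgradients of norm at most 2. Projected online gradient descent on this ball, started at zero with step $1/(2\delta\sqrt n)$, therefore has regret at most $2\sqrt n/\delta$ (Zinkevich 2003). Each iterate is independent of the next example, so its expected loss is at least $1-\theta-s/D$. Hence $\mathbb EZ\ge1-\theta-s/D-2/(\delta\sqrt n)$, and $\Pr(Z=0)\le1-\mathbb EZ$. ■

Orthonormal features memorize any $n$ consistently labeled examples with margin $1/\sqrt n$. Taking $s=\lceil D/10\rceil$ shows that, on $\mathcal P$, the kernel typically does no better than this, up to a constant, until $n$ is exponential in $D$.

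### 3.3 A Matching Kernel

A polynomial kernel in the tensor product map nearly attains the bound of Theorem 1. We use a shifted Chebyshev polynomial, as Klivans and Servedio (2008) did for intersections of halfspaces.

**Theorem 2** *Let $\mathcal T$ have depth $D$, let $\gamma\in(0,1]$, and let $k\ge1$ be an integer. Put $\kappa=(T_k(1+2\gamma)-1)/4$, where $T_k$ is the Chebyshev polynomial. Under the tensor product map with input kernel $\frac1k\sum_{i=1}^k\langle x,x'\rangle^i$, all data with local margin $\gamma$ are globally separable with a margin $\delta$ satisfying*

$$1/\delta\le m^{3/2}\gamma^{-1}\sqrt k\,6^k(1+1/\kappa)^{D-1}.$$

Proof: Let $\pi(\tau)=(1-T_k(1-2\tau))/4+\tau/2$. Then $\pi\le1$ on $[-1,1]$, $\pi\ge\gamma/2$ on $[\gamma,1]$, and $\pi\le-\kappa$ on $[-1,-\gamma]$. Since $T_k$ is convex on $[1,\infty)$ and $T_k'(1)=k^2$, we have $\kappa\ge k^2\gamma/2$.

The coefficients of $T_k(1-2\tau)$ alternate in sign, so their absolute values sum to $T_k(3)\le6^k$. It follows that $\pi(\langle u_v,x\rangle)$ is a linear function of $\phi(x)=(x,x^{\otimes2},\dots,x^{\otimes k})/\sqrt k$ with norm at most $\sqrt k\,6^k$.

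Working from the leaves upward, define

$$c_v=\frac2\gamma+\frac1\kappa\sum_{v'\in\mathcal T_v\setminus\{v\}}c_{v'},\qquad a_v=c_v\,\pi(\langle u_v,x\rangle).$$

Let $(x,y)$ be an example and let $z\ne y$. Each $v\in y\setminus z$ has $a_v\ge1$. The set $z\setminus y$ is a disjoint union of subtrees, each rooted at a visited node $v\notin y$. The scores in such a subtree sum to at most

$$-\kappa c_v+\sum_{v'\in\mathcal T_v\setminus\{v\}}c_{v'}=-2\kappa/\gamma\le-1 .$$

Therefore $a(y)-a(z)\ge1$.

The totals $C_v=\sum_{v'\in\mathcal T_v}c_{v'}$ satisfy $C_v=2/\gamma+(1+1/\kappa)\sum_{v'\text{ child of }v}C_{v'}$. Hence $\sum_vc_v\le(2m/\gamma)(1+1/\kappa)^{D-1}$. By (1), zero hinge loss is attained at norm at most $\frac{\sqrt m}2\sqrt k\,6^k\sum_vc_v$. ■

Let $\delta^*(\mathcal T,\gamma)$ be the supremum of all $\delta$ with the following property: in every dimension, some joint feature map gives global margin $\delta$ to every finite data set of local margin $\gamma$.

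**Corollary 2** *Let $\mathcal T$ have $m$ nodes and depth $D$, and let $\gamma\le e^{-20}$.*

*(a) If $L=\ln\frac1{\gamma D^2}\ge20$, then*

$$m^{-3/2}(\gamma D^2/36)^D\le\delta^*\le2\,(45000\,\gamma D^2L^2)^D .$$

*In particular, $\delta^*=\gamma^{D-o(1)}$ for a fixed tree as $\gamma\to0$.*

*(b) Otherwise,*

$$m^{-3/2}\exp\Big(-O\big(\gamma^{-1/2}\ln(2+D\sqrt\gamma)\big)\Big)\le\delta^*\le\exp\big(-\Omega(\gamma^{-1/2})\big).$$

Proof: The upper bound in (a) is Theorem 1 with $s=D$. For (b), apply that theorem with $D_0=\lfloor e^{-10}/\sqrt\gamma\rfloor$ in place of $D$, which gives $\delta^*\le2\cdot25^{-D_0}$.

For the lower bound in (a), take $k=D$ in Theorem 2. Then $1+1/\kappa\le3/(\gamma D^2)$, so

$$1/\delta\le m^{3/2}\,\frac{D^{5/2}}3\Big(\frac{18}{\gamma D^2}\Big)^D\le m^{3/2}\Big(\frac{36}{\gamma D^2}\Big)^D.$$

For (b), take $k=\lceil\gamma^{-1/2}\ln(2+8D\sqrt\gamma)\rceil$. Since $T_k(1+2\gamma)\ge\frac12(1+2\sqrt\gamma)^k\ge\frac12e^{k\sqrt\gamma}$, we get $\kappa\ge D\sqrt\gamma$ and $(1+1/\kappa)^{D-1}\le e^{1/\sqrt\gamma}$. ■

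### 3.4 The Opposite Direction

A global model can make its root the union of many halfspaces. Disjunctions are known to amplify the weight of polynomial threshold representations (Bun and Thaler 2015), so a gap in this direction is expected. Our lemmas give it in the same quantitative form as Theorem 1. In this subsection $D$ counts leaves.

**Theorem 3** *Take the parameters (2) with $L\ge20$, and let $\mathcal T$ be a root with $D$ leaves, so that $m=D+1$. For every input feature map $\phi$ with $\|\phi\|\le1$ and every $s\in\{1,\dots,D\}$ there is a distribution with the following properties.*

*(a) It has global margin $\gamma/(2m)$ under the tensor product map with input kernel $(1+\langle x,x'\rangle)/2$.*

*(b) If $\sigma=\pm1$ is the label of the root, then $\mathbb E(1-\sigma\langle w,\phi(x)\rangle)_+>(1-\theta)(1-s/D)$ whenever $\|w\|\le\theta^{-s}/2$.*

Proof: At level $j$, now take $t_i=-\eta$ for $i<j$, $t_j=\pm\eta$, and $t_i=-\zeta_i$ for $i>j$. The output consists of the root and leaf $j$ if $t_j>0$, and is empty otherwise. Condition on clean triples as before.

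For (a), give leaf $i$ the score $\langle u_i,x\rangle$ and the root the score $-\gamma/2$. Then $a(y)-a(z)\ge\gamma/2$ for all $z\ne y$, and the weights have norm at most $\sqrt{2m}$. Equation (1) gives the claim.

For (b), let $B=\theta^{-s}/2$, and define $w_U$ and $\bar R$ using the binary hinge loss. Let $p$ come from Lemma 1 with $F=w_U$ and $G=\phi$. Set $\alpha_j=p(t^+)$, $\beta_j=p(t^-)$ and

$$V_j=\mathbb E|\alpha_j-\beta_j|,\qquad H_j=\tfrac12\mathbb E\big[(1-\alpha_j)_++(1+\beta_j)_+\big].$$

The proof of (6) applies unchanged, with $h(t)=(1-\sigma p(t))_+$. By (7), $H_j\ge1-V_j/2$ and $\mathbb E|\beta_j|\le V_j+2H_j$. Lemma 2 in the variable $t_{j+1}$, used on the negative side, gives $V_{j+1}\le\frac\theta2\mathbb E|\beta_j|$. In the variable $t_1$ it gives $V_1\le B\theta$, by Lemma 1 and (5). Lemma 3 and (6) finish the proof as in Theorem 1. ■

## 4 A Perceptron Algorithm for Both Models

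Since neither assumption implies the other with polynomial loss, it is useful to have a learner that needs only one of them at each node. Algorithm 1 predicts from the top down, but each node decides by a global model of its own subtree. Letting a node's classifier depend on its descendants follows the spirit of Díez, del Coz, and Bahamonde (2010).

Node $v$ keeps a vector $w_{v,v'}$ for each $v'\in\mathcal T_v$. Let $\mathcal Z_v$ be the family of connected subsets of $\mathcal T_v$ that contain $v$, and let $f_v(x,z)=\sum_{v'\in z}\langle w_{v,v'},\phi(x)\rangle$, where $\|\phi\|\le1$.

**Algorithm 1** Subtree Perceptron for HC

```
Set all w[v,v'] = 0
for each example (x, y) do
    for each node v:  z_v = argmax of f_v(x, z) over z in Z_v
    predict top-down, accepting v when f_v(x, z_v) > 0
    for each node v visited by (x, y) do
        if v is in y and f_v(x, z_v) <= 0:
            w[v,v'] += φ(x)  for all v' in y ∩ T_v
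        if v is not in y and f_v(x, z_v) > 0:
            w[v,v'] -= φ(x)  for all v' in z_v
    end for
end for
```

Each $z_v$ is found by the usual dynamic program on $\mathcal T_v$. A round therefore takes $O(mD)$ vector operations on a tree of depth $D$, and the algorithm can be run with kernels.

**Theorem 4** *Suppose that each node $v$ has weights of total squared norm at most $B_v^2$ whose score $f_v^*$ satisfies, on every example visiting $v$,*

$$f^*_v(x,y\cap\mathcal T_v)\ge1\ \text{ if }v\in y,\qquad\max_{z\in\mathcal Z_v}f_v^*(x,z)\le-1\ \text{ if }v\notin y.$$

*Then Algorithm 1 makes at most $\sum_v|\mathcal T_v|B_v^2$ mistakes. In particular, it makes at most $Dm/\gamma^2$ mistakes if the pairs $(\phi(x),y)$ have local margin $\gamma$. It makes at most $4D/\delta^2$ mistakes if the data have global margin $\delta$ under $\phi\otimes\psi$.*

Proof: A wrong prediction causes an update at any topmost wrong node. Each update at $v$ adds a vector of squared norm at most $|\mathcal T_v|$. This vector has nonpositive inner product with the current weights of $v$, and inner product at least 1 with its target weights. After $M$ updates at $v$ we thus have $M\le B_v\sqrt{M|\mathcal T_v|}$, which proves the first bound.

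In the local case, take $w^*_{v,v}=u_v/\gamma$ and all other weights zero, and use $\sum_v|\mathcal T_v|\le mD$.

In the global case, scale the separator to squared norm at most $4/(m\delta^2)$, so that $a(y)-a(z)\ge1$ by (1). Give each $v$ the restriction of this separator to $\mathcal T_v$. Comparing $y$ with $y\setminus\mathcal T_v$ verifies the first condition, and comparing it with $y\cup z$ verifies the second. Each block of the separator is used by at most $D$ nodes, so $\sum_v|\mathcal T_v|B_v^2\le4D/\delta^2$. ■

## 5 Conclusion

We have shown that replacing a top-down classifier of local margin $\gamma$ by one global score costs, in the worst case, a factor of roughly $\gamma D^2$ in margin at every level, as long as $\gamma D^2$ is small. No kernel fixed in advance avoids this cost, and a polynomial kernel nearly attains it. Locally separable data can thus make the margin guarantees of global perceptrons and SVMs exponentially weak. The reverse can also happen, while Algorithm 1 has a polynomial mistake bound in both situations.

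Two questions remain open. For trees much deeper than $\gamma^{-1/2}$, our bounds differ by a logarithmic factor in the exponent. We also do not know whether Theorem 1 holds with a constant fraction of margin violations in place of constant hinge loss.
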